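\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\DE}{\mathsf{CountDistinct}}
\newcommand{\localDP}{\mathrm{DP}_{\mathrm{local}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\highlight}[1]{\medskip\noindent\textbf{#1}}

\title{The Optimal Error of Counting Distinct Elements\\ under Local Differential Privacy}
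\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ users each hold an element of $[n]$. We determine how accurately the number of distinct elements can be estimated under $(\eps,\delta)$-local differential privacy, for $\delta\le 1/(10n)$ and for every $\eps$ from $1$ up to the point where the error becomes constant:
\begin{itemize}
\item For constant $\eps\ge1$, the optimal error is $n/2-\Theta((n\log n)^{3/4})$.
\item Always answering $n/2$ is asymptotically optimal as long as $\eps\le\ln n-3\ln\ln n-\omega(1)$. Error $o(n)$ is achievable exactly when $\eps\ge\ln n-3\ln\ln n+\omega(1)$.
\item Past this threshold, with $K=n/e^{\eps}$, the optimal error is first $n\exp(-\Theta(\sqrt{\ln^3 n/K}))$, then $\Theta(\sqrt n)\,e^{\Theta(K)}$, and finally $\Theta(\sqrt{nK})$.
\end{itemize}
The lower bounds hold for fully interactive protocols, and the matching protocols are non-interactive with $\delta=0$. Chen, Ghazi, Kumar and Manurangsi (2021) had proved, for non-interactive protocols, lower bounds of $\Omega(n)$ for constant $\eps$ and $\Omega(n/\log^4 n)$ for $\eps\approx\ln n-6\ln\ln n$. Our main tool is a bound on the acceptance probability of an interactive protocol at complex-valued input distributions.
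\end{abstract}

\tableofcontents

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} limits what a computation reveals about any one participant. In its \emph{local} model~\cite{War65,KLNRS11}, written $\localDP$, nobody is trusted with raw data, so the whole transcript of the users' messages must be private. A local protocol is \emph{non-interactive} if the users speak once and simultaneously. It is \emph{fully interactive} if they may speak any number of times, in response to what others have said. For some problems, interaction reduces the number of users needed exponentially~\cite{KLNRS11,JMR20}, so non-interactive lower bounds do not by themselves show what local privacy costs.

\subsection{Counting Distinct Elements}

In $\DE_{n,D}$, each of $n$ users has an element of $[D]$, and the task is to estimate how many different elements occur. A protocol has \emph{error} $\eta$ if, on every dataset, its output is within $\eta$ of the truth with probability at least $0.99$. A trusted curator achieves constant error for constant $\eps$. Chen, Ghazi, Kumar and Manurangsi~\cite{CGKM21} showed that the local model is very different. Their Theorems~1.1--1.3 and the proofs of these give the following for non-interactive protocols solving $\DE_{n,n}$.
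\begin{itemize}
\item For constant $\eps$ and $\delta=o(1/n)$, the error is $\Omega(n)$. As $\eps$ grows, this bound degrades to $\Omega(n/e^\eps)$.
\item For some $\eps=\ln n-6\ln\ln n\pm O(1)$ and $\delta=n^{-\omega(1)}$, the error is $\Omega(n/\log^4n)$. This holds already for a universe of size $\Theta(n/\log^4 n)$.
\item For some $\eps=\ln n+O(1)$, error $O(\sqrt n)$ is achievable.
\end{itemize}
They asked whether their lower bounds extend to interactive protocols.

\subsubsection{Tight Bounds for Local DP Protocols}

Let $\err(n,\eps,\delta)$ be the infimum of the errors of fully interactive $(\eps,\delta)$-$\localDP$ protocols for $\DE_{n,n}$ (see Definition~\ref{def:ldp}). Throughout the paper we write
\[
K:=\frac{n}{e^{\eps}}\qquad\text{and}\qquad \Gamma:=\frac{\ln^3 n}{K}.
\]

\begin{theorem}\label{thm:main}
There is a constant $C$ such that for all large $n$, all $1\le\eps\le 2\ln n-C$ and all $0\le\delta\le 1/(10n)$,
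\[
\err(n,\eps,\delta)=
\begin{cases}
\frac n2\cdot\exp\big(-\Theta(\Gamma^{1/4})\big) & \text{if } K\ge\ln^3n,\\[3pt]
n\cdot\exp\big(-\Theta(\Gamma^{1/2})\big) & \text{if } \ln n\le K\le\ln^3 n,\\[3pt]
\Theta(\sqrt n)\cdot\exp\big(\Theta(K)\big) & \text{if } 1\le K\le \ln n,\\[3pt]
\Theta(\sqrt{nK}) & \text{if } K\le 1.
\end{cases}
\]
All implied constants are absolute. The upper bounds are attained by non-interactive public-coin protocols with $\delta=0$ in which all users apply the same randomizer.
\end{theorem}

The protocols belong to the model of~\cite{CGKM21}, so the theorem also describes the optimal error in that model. The first line improves their $\Omega(n)$ bound in three ways at once. It gives the exact leading constant and the order of the second term, it raises the admissible $e^\eps$ from $O(1)$ to $n/\ln^3n$, and it allows arbitrary interaction.

\begin{cor}
Let $\delta\le1/(10n)$. For every constant $\eps\ge1$,
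\[
\err(n,\eps,\delta)=\frac n2-\Theta\big((n\ln n)^{3/4}\big).
\]
For every $\eps\le\ln n-3\ln\ln n-\omega(1)$, we have $\err(n,\eps,\delta)=(1/2-o(1))\,n$.
\end{cor}

The last two lines of Theorem~\ref{thm:main} show that the $O(\sqrt n)$ protocol of~\cite{CGKM21} is optimal. They also show that lowering $\eps$ from $\ln n$ to $\ln n-t$ multiplies the error by a factor doubly exponential in $t$, for $t\le\ln\ln n$.

\subsubsection{The Threshold for Sublinear Error}

The restriction on $\delta$ has the right order. In fact, we can say exactly which pairs $(\eps,\delta)$ allow sublinear error.

\begin{theorem}\label{thm:threshold}
Let $\eps=\eps(n)\ge0$ and $\delta=\delta(n)\in[0,1]$. Then $\err(n,\eps,\delta)=o(n)$ if and only if
\[
\frac{e^{\eps}\ln^3 n}{n}+n\delta\to\infty .
\]
\end{theorem}

\subsection{Dominated Protocols and Moment Matching}

Chen et al.\ gave two separate lower-bound arguments. One uses \emph{dominated} randomizers, a one-sided relaxation of local privacy that they introduced. The other uses the moment-matching method from distribution estimation~\cite{VV17,WY16,WY19}. We extend domination to interactive protocols and show that it is all that moment matching needs: the acceptance probability of a dominated protocol is close to a low-degree polynomial in the frequency of any one element (Lemma~\ref{lm:poly}).

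\paragraph{Related Work.}
The closest result to Section~\ref{sec:mm} that we know of, other than~\cite{CGKM21}, is due to Issartel~\cite{Iss26}. He proves moment-matching lower bounds for additive functionals against non-interactive protocols with $\eps<1$ and $\delta=0$. He matches logarithmically many moments $L$ on frequencies of order $\sqrt{L/(n\eps^2)}$, which for constant $\eps$ is the scale used here. Lower bounds for interactive protocols based on the product structure of transcripts appear in~\cite{DR19,JMNR19}. Our protocols draw on complex-analytic methods developed for population recovery~\cite{DOS17,PSW17} and for non-private distinct counting from a subsample~\cite{PW19,JPW20}. Further credits are given where the ideas are used.

\subsection{Discussions and Open Questions}

\begin{itemize}
\item \textbf{Constants in the Exponents.} In the two middle ranges, our bounds agree up to constant factors in the exponent. We do not know these constants, or whether interaction changes them.
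\item \textbf{Private Coins and Running Time.} For $K\ge\ln n$ our protocol uses a public hash function, and its analyzer performs an exhaustive search. Can either be avoided?
\item \textbf{Other Parameters.} We do not determine the second-order term when $\eps=o(1)$, and we do not treat universes much smaller than $n$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:dom} develops dominated interactive protocols. Sections~\ref{sec:mm}, \ref{sec:second} and~\ref{sec:anti} prove lower bounds for successively larger $\eps$. Section~\ref{sec:ub} gives the protocols, and Section~\ref{sec:final} deduces Theorems~\ref{thm:main} and~\ref{thm:threshold}. Appendix~\ref{app:pairs} constructs the moment-matching distributions.

\section{Overview of Techniques}\label{sec:overview}

\subsection{Lower Bounds}

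\highlight{Complex Input Distributions.} The moment-matching proof in~\cite{CGKM21} views the histogram of the messages as a mixture of Poisson vectors. An interactive transcript has no such description. Its probability is, however, a product of $n$ linear forms in the input distribution, and these products sum to $1$. This is a polynomial identity, so it remains true for complex ``distributions''. Domination lets us bound the modulus of each complex linear form by a real linear form, and then the identity can be applied again. The result is that, if one element has frequency about $\theta/n$, the acceptance probability is at most $\exp(O(|\theta|^2/K))$ in modulus for complex $\theta$.

\highlight{Moment Matching.} By Cauchy's estimate, the acceptance probability is within $e^{-3L}$ of a degree-$L$ polynomial for $\theta\in[0,\Lambda]$, where $\Lambda\approx\sqrt{KL}$. With $L\approx\ln n$, we can therefore switch the elements one at a time between two priors that share $L$ moments. The resulting gap in the number of distinct elements is governed by $L^2/\Lambda\approx\sqrt\Gamma$. To reach the constant $1/2$, one prior must make almost all inputs distinct. For this we sample from a universe of size $n^2$ and then relabel at random into $[n]$.

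\highlight{Larger $\eps$.} When $K<\ln n$ we can match only $O(K)$ moments, which is too few to pay for each element separately. A second-moment form of the same identity shows that the effects of $D$ elements add up like $\sqrt D$ rather than $D$. When $K=O(1)$ we use a different argument, which shows that the answer is anti-concentrated given the transcript.

\subsection{Protocols}

Users hash their elements into buckets and report a noisy indicator vector. From the noisy bucket sizes, the analyzer learns a generating function of the multiplicities on an arc of the unit circle of length about $\sqrt{\ln n/K}$, to accuracy $n^{-\Omega(1)}$. The fraction of distinct elements is the value of this function at an interior point. Subharmonicity transfers the accuracy from the arc to that point.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We always assume that $n$ exceeds a sufficiently large absolute constant. For a dataset $X=(x_1,\dots,x_n)$, let $F(X)$ be its number of distinct elements. We put
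\[
T:=2e^{\eps}=2n/K .
\]

\subsection{The Interactive Local Model}

A \emph{protocol} over a finite input set $\calX$ is a rooted tree of finite depth whose nodes have at most countably many children. Each internal node belongs to a user. That user selects a child according to a distribution that depends on the node and on her input. A leaf $\tau$ is a \emph{transcript} and is labeled with an output. Public coins are nodes whose distribution ignores the input. Users with private state are also covered, since the state can be resampled given the input and the transcript so far.

Let $f_i^v(x)$ be the product of user $i$'s transition probabilities, on input $x$, along the path to a node $v$. On dataset $X$, the protocol visits $v$ with probability
\begin{equation}\label{eq:product}
P_X(v)=\prod_{i=1}^n f_i^v(x_i).
\end{equation}
For a distribution $\mu$ on $\calX$, put $f_i^\tau(\mu)=\sum_x\mu(x)f_i^\tau(x)$. If the inputs are i.i.d.\ from $\mu$, the transcript has law $P_\mu(\tau)=\prod_if_i^\tau(\mu)$.

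\begin{definition}[Fully Interactive Local DP, cf.~\cite{JMNR19}]\label{def:ldp}
A protocol is $(\eps,\delta)$-$\localDP$ if $P_X(\calE)\le e^{\eps}P_{X'}(\calE)+\delta$ for all sets $\calE$ of transcripts and all $X,X'$ that differ in one entry.
\end{definition}

The next proposition is the interactive form of an observation in~\cite{CGKM21}.

\begin{prop}\label{prop:bad}
Fix an $(\eps,\delta)$-$\localDP$ protocol, a dataset $X$, a user $i$ and $y\in\calX$. On input $X$, the probability of visiting a node $v$ with $f_i^v(x_i)>Tf_i^v(y)$ is at most $2\delta$.
\end{prop}
\begin{proof}
Let $\calE$ be this event, and obtain $X'$ by replacing $x_i$ with $y$. By~\eqref{eq:product}, each such node has $P_{X'}(v)\le P_X(v)/T$. Summing over the topmost such nodes gives $P_{X'}(\calE)\le P_X(\calE)/T$. Hence $P_X(\calE)\le P_X(\calE)/2+\delta$.
\end{proof}

\subsection{Useful Inequalities}

We use the inequalities of Chebyshev, Hoeffding and McDiarmid, and the following two (see~\cite{BLM13}). A sum of independent nonnegative variables $\theta_j$ falls $t$ below its mean with probability at most $\exp(-t^2/(2\sum_j\Ex\theta_j^2))$. If $Z$ is a function of independent variables and $Z^{(j)}$ is its value after resampling the $j$th one, the Efron--Stein inequality states that
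\[
\Var Z\le\tfrac12\sum_j\Ex(Z-Z^{(j)})^2=\sum_j\Ex[Z-Z^{(j)}]_+^2 .
\]

We also need two standard facts from complex analysis. First, let $J$ be analytic with $|J|\le M$ on the disk $|t|\le R$. By Cauchy's estimate, its degree-$L$ Taylor polynomial $Q$ satisfies
\begin{equation}\label{eq:taylor}
|J(t)-Q(t)|\le Me^{-4L}\qquad\text{for }|t|\le e^{-4}R.
\end{equation}
Second, for $a\in(-1,1)$, let $\varpi_a$ be the probability measure $\frac{1-a^2}{|e^{\mathrm{i}t}-a|^2}\frac{dt}{2\pi}$ on the unit circle. If $\Psi$ is analytic in the open unit disk and continuous on its closure, then
\begin{equation}\label{eq:poisson}
\Psi(a)=\int\Psi\,d\varpi_a\qquad\text{and}\qquad\ln|\Psi(a)|\le\int\ln|\Psi|\,d\varpi_a .
\end{equation}

\subsection{Moment-Matching Distributions}

Two distributions are \emph{$L$-matched} if their moments of orders $1,\dots,L$ agree. Let
\[
h(\theta):=\int_0^1e^{-\xi\theta}\,d\xi=\frac{1-e^{-\theta}}{\theta}.
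\]
The following lemma is proved in Appendix~\ref{app:pairs}.

\begin{lemma}\label{lm:pairs}
There is a constant $C_0\ge1$ with the following property. Let $L\ge1$ be an integer, let $\Lambda\ge L$, and put $\sigma=L/\sqrt\Lambda$.
\begin{enumerate}
\item For each of $\phi=h$ and $\phi(\theta)=e^{-\theta}$, there are $L$-matched distributions $\alpha,\beta$ on $[0,\Lambda]$ with $\int\phi\,d(\alpha-\beta)\ge e^{-C_0(1+\sigma^2)}$.
\item There are $L$-matched distributions $\alpha,\beta$ on $[0,\Lambda]$ with $\int h\,d(\alpha-\beta)\ge1-3\sigma$.
\end{enumerate}
\end{lemma}

\section{Dominated Interactive Protocols}\label{sec:dom}

\begin{definition}
A protocol is \emph{$T$-dominated} by an input $*\in\calX$ if $f_i^\tau(x)\le Tf_i^\tau(*)$ for all users $i$, transcripts $\tau$ and inputs $x$.
\end{definition}

\subsection{Private Protocols are Close to Dominated Ones}

The loss in the next lemma depends neither on $\eps$ nor on the number of rounds.

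\begin{lemma}\label{lm:trunc}
For every $(\eps,\delta)$-$\localDP$ protocol and every $*\in\calX$, there is a protocol on the same tree that is $T$-dominated by $*$ and whose transcript laws $\tilde P_X$ satisfy
\[
\|P_X-\tilde P_X\|_{TV}\le2\delta\cdot|\{i:x_i\ne *\}|\qquad\text{for all }X.
\]
\end{lemma}
\begin{proof}
The behavior on input $*$ is left unchanged. Fix a user $i$ and an input $x\ne*$. Call a node $v$ \emph{bad} if $f_i^v(x)>Tf_i^v(*)$. Let $g^v=0$ if $v$ or one of its ancestors is bad, and let $g^v=f_i^v(x)$ otherwise. Starting with the value $1$ at the root, we choose numbers $\tilde f^v$ such that
\[
g^v\le\tilde f^v\le Tf_i^v(*).
\]
If $v$ belongs to another user, we copy $\tilde f^v$ to its children, where both bounds are unchanged. If $v$ belongs to user $i$, then every child $u$ has $g^u\le Tf_i^u(*)$, and
\[
\sum_ug^u\le g^v\le\tilde f^v\le Tf_i^v(*)=\sum_uTf_i^u(*).
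\]
So some convex combination $(\tilde f^u)_u$ of the vectors $(g^u)_u$ and $(Tf_i^u(*))_u$ sums to $\tilde f^v$. On input $x$, user $i$ now moves from $v$ to $u$ with probability $\tilde f^u/\tilde f^v$ (arbitrarily if $\tilde f^v=0$).

Doing this for all $i$ and $x$ gives a $T$-dominated protocol. By~\eqref{eq:product}, $\tilde P_X(\tau)\ge P_X(\tau)$ unless the path to $\tau$ contains a node that is bad for some pair $(i,x_i)$ with $x_i\neq *$. Proposition~\ref{prop:bad} and a union bound finish the proof.
\end{proof}

\subsection{Polynomial Approximation of Acceptance Probabilities}

\begin{lemma}\label{lm:identity}
Consider a protocol that is $T$-dominated by $*$, and a distribution $\mu$ with $\mu(*)>0$. Draw $\tau\leftarrow P_\mu$ and let $r_i(x)=f_i^\tau(x)/f_i^\tau(\mu)$. For every $w\in\mathbb C^{\calX}$ and every set $\calE$ of transcripts,
\begin{equation}\label{eq:event}
\Ex\Big[\mathbf 1_{\calE}\prod_i\Big(1+\sum_xw_xr_i(x)\Big)\Big]=\sum_{X\in\calX^n}P_X(\calE)\prod_i\big(\mu(x_i)+w_{x_i}\big).
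\end{equation}
In particular,
\begin{equation}\label{eq:mass}
\Ex\prod_i\Big(1+\sum_xw_xr_i(x)\Big)=\Big(1+\sum_xw_x\Big)^n.
\end{equation}
\end{lemma}
\begin{proof}
If $P_\mu(\tau)=0$, then $f_i^\tau(*)=0$ for some $i$, and so $f_i^\tau$ vanishes identically. The left side of~\eqref{eq:event} therefore equals $\sum_{\tau\in\calE}\prod_i\sum_x(\mu(x)+w_x)f_i^\tau(x)$. Expand the product and use~\eqref{eq:product}. For~\eqref{eq:mass}, let $\calE$ contain all transcripts.
\end{proof}

\begin{lemma}\label{lm:poly}
Consider an $(\eps,\delta)$-$\localDP$ protocol over $\{0,1\}$ and a set $\calE$ of transcripts. Let $A(w)$ be the probability of $\calE$ when the inputs are independent and each equals $1$ with probability $w/(1+w)$. For every integer $1\le L\le nT/4$, there is a polynomial $Q$ of degree at most $L$ such that
\[
|A(w)-Q(w)|\le e^{-3L}+2\delta nw\qquad\text{for }0\le w\le e^{-4}\sqrt{L/(nT)}.
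\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lm:trunc} with $*=0$, and let $\tilde A$ be the analogue of $A$ for the new protocol. The expected number of ones is at most $nw$, so $|A(w)-\tilde A(w)|\le2\delta nw$. Apply Lemma~\ref{lm:identity} to the new protocol with $\mu$ the point mass at $0$, and write $r_i=r_i(1)\in[0,T]$. By~\eqref{eq:event},
\[
\tilde A(w)=(1+w)^{-n}\,\Ex\Big[\mathbf 1_\calE\prod_i(1+wr_i)\Big],
\]
which is analytic for complex $w\ne-1$.

Let $|w|\le1/2$ and put $u=\Re w+T|w|^2/2$. For $r\in[0,T]$,
\[
0\le|1+wr|^2=1+2r\Re w+r^2|w|^2\le1+2ur .
\]
Since $\sqrt{1+2y}\le1+y$ whenever $1+2y\ge0$, we get $|1+wr|\le1+ur$. Now~\eqref{eq:mass} yields
\[
|\tilde A(w)|\le\Big(\frac{1+u}{1+\Re w}\Big)^n\le\exp(nT|w|^2).
\]
Thus $|\tilde A|\le e^L$ on the disk of radius $\sqrt{L/(nT)}\le1/2$, and~\eqref{eq:taylor} applies.
\end{proof}

\section{Lower Bound via Moment Matching}\label{sec:mm}

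This section proves the bound behind the first two lines of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lb1}
Let $\eps\ge0$ and $\delta\in[0,1]$. Put $L=\lceil\ln n\rceil$, $\Lambda=\sqrt{KL}/400$, $\sigma=L/\sqrt\Lambda$ and $s=1/\max\{1,10n\delta\}$. If $\Lambda\ge L$, then
\[
\err(n,\eps,\delta)\ge\frac{sn}2\cdot\max\big\{1-3\sigma,\ e^{-C_0(1+\sigma^2)}\big\}-50\sqrt{n\Lambda}.
\]
\end{theorem}

\subsection{Construction of the Hard Dataset Distributions}

Let $g$ denote the maximum in the theorem. Take $L$-matched $\alpha,\beta$ with $\int h\,d(\alpha-\beta)\ge g$ from Lemma~\ref{lm:pairs}, and translate both by $1/n$. They remain $L$-matched and now live on $[1/n,2\Lambda]$. Since $|h'|\le1/2$, they satisfy $\int h\,d(\alpha-\beta)\ge g-1/n$.

Next we apply a change of measure from~\cite{WY16,WY19}. Let $U$ be the distribution that equals $\alpha(d\theta)/(n\theta)$ on $(0,\infty)$ and has its remaining mass at $0$. Define $V'$ from $\beta$ in the same way, and let $V$ be the mixture $(1-s)U+sV'$. These three distributions are $L$-matched. They have mean $1/n$ and second moment at most $2\Lambda/n$. For $W\in\{U,V\}$, let $m_W=n^2\,\Ex_{\theta\leftarrow W}[1-e^{-\theta}]\le n$. Then
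\begin{equation}\label{eq:gap}
m_U-m_V=sn\int h\,d(\alpha-\beta)\ge sng-1.
\end{equation}
A dataset from the distribution $\calD^W$ is generated as follows.
\begin{enumerate}
\item Draw $\theta_x\leftarrow W$ independently for each label $x\in[n^2]$.
\item Give users $1,\dots,n-2$ i.i.d.\ labels from $\theta/\|\theta\|_1$ (from a point mass if $\theta=0$). Give the last two users the label $0$.
\item Map the labels that occur into $[n]$ by a uniformly random injection.
\end{enumerate}

\subsection{The Lower Bound}

\begin{lemma}\label{lm:conc}
For $W\in\{U,V\}$ and $X\leftarrow\calD^W$, we have $|F(X)-m_W|\le40\sqrt{n\Lambda}$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Extend the samples in Step~2 to an infinite i.i.d.\ sequence. Given $\theta$, draw $N$ independently from the Poisson distribution with mean $\|\theta\|_1$, and let $F_N$ count the distinct labels among the first $N$ samples. Given $\theta$, the multiplicities in this prefix are independent Poisson variables with means $\theta_x$. Unconditionally, $F_N$ is therefore binomial, with mean $m_W$ and variance at most $n$.

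Moreover, $\Ex N=n$, $\Var N\le n+2n\Lambda$, and $|F(X)-F_N|\le|N-n|+3$. Hence the root mean square of $F(X)-m_W$ is at most $\sqrt n+\sqrt{3n\Lambda}+3\le4\sqrt{n\Lambda}$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lm:hybrid}
For an $(\eps,\delta)$-$\localDP$ protocol, the probabilities of any set $\calE$ of transcripts under $\calD^U$ and under $\calD^V$ differ by at most $0.9$.
\end{lemma}
\begin{proof}
We change the law of the $n^2$ coordinates of $\theta$ from $U$ to $V$ one at a time. Consider the step for label $x$, and let $M=\sum_{y\ne x}\theta_y$. The mean of $M$ is $n-1/n$, and the second moments of its terms sum to at most $2n\Lambda$. Since $\Lambda\le\sqrt{nL}$,
\[
\Pr[M<n/2]\le e^{-n/(20\Lambda)}\le n^{-3}.
\]

Fix $(\theta_y)_{y\ne x}$ with $M\ge n/2$. The dataset can then be generated as follows. Draw labels $y_1,\dots,y_{n-2}\neq x$ independently, with probabilities $\theta_y/M$. The set $\{0,x,y_1,\dots,y_{n-2}\}$ has at most $n$ members, so we can draw a uniformly random injection $\iota$ from it into $[n]$. Draw independent bits $b_i$ with mean $w/(1+w)$, where $w=\theta_x/M$. User $i\le n-2$ receives $\iota(x)$ if $b_i=1$ and $\iota(y_i)$ otherwise. The last two users receive $\iota(0)$. This produces the correct law, because a restriction of a uniform injection is uniform.

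The labels $y_i$ and the map $\iota$ are independent of $\theta_x$. Once we fix them, we have an $(\eps,\delta)$-$\localDP$ protocol whose inputs are the bits $b_i$. Furthermore,
\[
w\le\frac{4\Lambda}n=\frac{\sqrt{KL}}{100n}\le e^{-4}\sqrt{\frac L{nT}}.
\]
By Lemma~\ref{lm:poly}, the probability of $\calE$ is within $n^{-3}+4\delta\theta_x$ of a polynomial in $\theta_x$ of degree at most $L$. Its averages over $\theta_x\leftarrow U$ and $\theta_x\leftarrow V'$ thus differ by at most $2n^{-3}+8\delta/n$. For $U$ and $V$, this difference is multiplied by $s$. Summing over all steps gives at most $3/n+8sn\delta\le0.9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Suppose that a protocol has error less than $(m_U-m_V)/2-40\sqrt{n\Lambda}$. By Lemma~\ref{lm:conc}, its output exceeds $(m_U+m_V)/2$ with probability at least $0.98$ under $\calD^U$ and at most $0.02$ under $\calD^V$. This contradicts Lemma~\ref{lm:hybrid}. The theorem now follows from~\eqref{eq:gap}.
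\end{proof}

\section{Lower Bound via a Second-Moment Estimate}\label{sec:second}

\begin{theorem}\label{thm:lb2}
There are constants $c,K_0>0$ such that $\err(n,\eps,\delta)\ge\sqrt n\,e^{cK}$ whenever $K_0\le K\le\ln n$ and $\delta\le1/(10n)$.
\end{theorem}

\subsection{Technical Lemma}

The following lemma takes the place of the hybrid argument.

\begin{lemma}\label{lm:second}
Consider a protocol over $[D]\cup\{*\}$ that is $T$-dominated by $*\notin[D]$. Let $\mu$ be a distribution with $\mu(*)\ge1/2$ and $\mu(x)\ge1/n$ for all $x\in[D]$. Let $1\le R\le K/32$, and let $t_1,\dots,t_D$ be complex numbers of modulus at most $R$. In the notation of Lemma~\ref{lm:identity}, put
\[
u_i(x)=\frac{r_i(x)-r_i(*)}n\qquad\text{and}\qquad Z_x=\prod_i\big(1+t_xu_i(x)\big).
\]
Then
\[
\Ex\Big|\sum_{x\in[D]}(Z_x-1)\Big|^2\le16R^2D\,e^{272R^2/K}.
\]
\end{lemma}
\begin{proof}
Since $D/n\le1/2\le\mu(*)$, for every $i$ we have
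\begin{equation}\label{eq:l1}
\sum_{x\in[D]}|u_i(x)|\le\sum_{x\in[D]}\mu(x)r_i(x)+\mu(*)r_i(*)=1 .
\end{equation}

\highlight{Bounding the covariances.} Fix $x,y\in[D]$, possibly equal, and write $a_i=t_xu_i(x)$ and $b_i=\overline{t_y}\,u_i(y)$. By~\eqref{eq:mass}, each of $Z_x$, $\overline{Z_y}$ and $\prod_i(1+a_i+b_i)$ has mean $1$. Hence
\[
\Ex\big[(Z_x-1)(\overline{Z_y}-1)\big]=\Ex\Big[\prod_i(1+a_i)(1+b_i)-\prod_i(1+a_i+b_i)\Big].
\]
Let $\kappa(a)=\exp(\Re a+|a|^2)\ge e^{-1/4}$ and $W_x=\prod_i\kappa(t_xu_i(x))$. The inequality $|1+a|\le\exp(\Re a+|a|^2/2)$ shows that both $|(1+a_i)(1+b_i)|$ and $|1+a_i+b_i|$ are at most $\kappa(a_i)\kappa(b_i)$. Replacing one factor at a time, we see that the two products differ by at most $2W_xW_y\sum_i|a_ib_i|$. We sum over $x,y$ and apply Cauchy--Schwarz together with~\eqref{eq:l1}:
\begin{equation}\label{eq:cov}
\Ex\Big|\sum_x(Z_x-1)\Big|^2\le2R^2\,\Ex\sum_i\Big(\sum_x|u_i(x)|W_x\Big)^2\le2R^2\sum_x\Ex\Big[W_x^2\sum_i|u_i(x)|\Big].
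\end{equation}

\highlight{Bounding a single term.} Fix $x$, and write $u_i=u_i(x)$ and $v_i=(r_i(x)+r_i(*))/n$. Since $r_i(*)\le2$ and $r_i(x)\le2T$, we have $|u_i|\le4/K$ and $|u_i|\le v_i\le8/K$. Using also $\sum_i|u_i|\le\exp(\sum_iv_i)$, we obtain
\[
W_x^2\sum_i|u_i|\le\prod_ie^{y_i},\qquad\text{where } y_i=2(\Re t_x)u_i+(1+8R^2/K)v_i .
\]
Here $|y_i|\le4Rv_i\le1$, so
\[
e^{y_i}\le1+y_i+y_i^2\le1+2(\Re t_x)u_i+(1+136R^2/K)v_i .
\]
By~\eqref{eq:mass}, the product of the right-hand sides has mean $\big(1+\frac2n(1+136R^2/K)\big)^n\le e^{2+272R^2/K}$. Substitute this into~\eqref{eq:cov} and note that $2e^2\le16$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $a=(1440\,C_0)^{-2}$ and set
\[
L=\lfloor aK\rfloor,\qquad R=\sqrt{KL}/12,\qquad\Lambda=R/120,\qquad D=\lfloor n/(4\Lambda)\rfloor .
\]
For large $K_0$, we have $1\le R\le K/32$, $C_0L^2/\Lambda\le L\le\Lambda$, and $n/K\le D\le n/4$. Lemma~\ref{lm:pairs} gives $L$-matched $\alpha,\beta$ on $[0,\Lambda]$ with $\int e^{-\theta}d(\alpha-\beta)\ge e^{-C_0-L}$. Let $\nu_s=(1-s)\alpha+s\beta$.

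Take $*=n$. For $\theta\in[0,\Lambda]^D$, let $\mu_\theta$ give mass $(1+\theta_x)/n$ to each $x\in[D]$. The remaining mass, which is at least $1/2$, goes to $*$. A dataset from $\calD_s$ consists of $n$ i.i.d.\ samples from $\mu_\theta$, where $\theta\leftarrow\nu_s^{\otimes D}$. We compare $\calD_0$ with $\calD_{s_1}$, where $s_1=e^{2L}/\sqrt D$. Note that $s_1\le1$ because $K\le\ln n$.

\highlight{The transcripts are close.} Fix an $(\eps,\delta)$-$\localDP$ protocol and a set $\calE$ of transcripts. Passing to the dominated protocol of Lemma~\ref{lm:trunc} changes each probability by at most $0.2$. Let $G(\theta)=\tilde P_{\mu_\theta}(\calE)$, which is a polynomial in $\theta$. Write $\theta^{x\leftarrow t}$ for $\theta$ with coordinate $x$ replaced by $t$, and define
\[
J_\theta(t)=\sum_{x\in[D]}\big(G(\theta^{x\leftarrow t})-G(\theta)\big).
\]
By~\eqref{eq:event}, $J_\theta(t)=\Ex[\mathbf 1_\calE\sum_x(Z_x-1)]$, where $\mu=\mu_\theta$ and $t_x=t-\theta_x$. Lemma~\ref{lm:second} thus gives $|J_\theta(t)|\le4R\sqrt D\,e^L$ for complex $|t|\le R/2$. Since $\Lambda\le e^{-4}R/2$, moment matching and~\eqref{eq:taylor} give
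\[
\Big|\frac d{ds}\,\Ex_{\theta\leftarrow\nu_s^{\otimes D}}\,G(\theta)\Big|=\Big|\Ex_{\theta\leftarrow\nu_s^{\otimes D}}\int J_\theta\,d(\beta-\alpha)\Big|\le8R\sqrt D\,e^{-3L}.
\]
For the original protocol, the probabilities of $\calE$ under $\calD_0$ and $\calD_{s_1}$ therefore differ by at most $0.4+8Re^{-L}$. This is at most $0.5$ when $K_0$ is large.

\highlight{The answers are far apart.} Let $F'$ count the elements of $[D]$ that occur, so that $|F-F'|\le1$. Given $\theta$, it is a sum of $D$ negatively correlated indicators. Its conditional mean is a sum of $D$ independent variables in $[0,1]$. Hence $\Var F'\le D$ under every $\calD_s$.

For $0\le y\le n$ we have $0\le e^{-y}-(1-y/n)^n\le y^2e^{-y}/n\le1/n$. So the mean of $F'$ under $\calD_s$ is within $1$ of $D(1-e^{-1}\int e^{-\theta}d\nu_s)$. The means for $s=0$ and $s=s_1$ thus differ by at least
\[
\Delta:=e^{L-1-C_0}\sqrt D-2 .
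\]
By Chebyshev's inequality, a protocol with error less than $\Delta/2-10\sqrt D-1$ would yield an event whose two probabilities differ by at least $0.96$. Hence the error is at least $\Delta/2-10\sqrt D-1$. As $D\ge n/K$, this exceeds $\sqrt n\,e^{aK/2}$ when $K_0$ is large.
\end{proof}

\section{Lower Bound via Anti-Concentration}\label{sec:anti}

\begin{theorem}\label{thm:lb3}
Let $m=n\cdot\min\{1,K\}$ and $\delta\le1/n$. If $m$ exceeds a sufficiently large constant, then $\err(n,\eps,\delta)=\Omega(\sqrt m)$.
\end{theorem}

As in the lower bounds for summation~\cite{BNO08,CSS12}, we use the fact that independent inputs remain independent given the transcript. The new difficulty is that $F$ is not a sum over users.

\subsection{Typical Transcripts}

Fix an $(\eps,\delta)$-$\localDP$ protocol and let $X$ be uniform in $[n]^n$. By~\eqref{eq:product}, given $\tau$ the inputs are independent, and $x_i$ has a law $\pi_i$ proportional to $f_i^\tau$. Let $b_i(x)=|\{y:\pi_i(x)>T\pi_i(y)\}|$. Call $\tau$ \emph{typical} if
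\begin{enumerate}
\item[(T1)] given $\tau$, the expected number of elements held by nobody is at least $n/3$;
\item[(T2)] given $\tau$, the expected number of elements held by exactly two users is at least $n/6$;
\item[(T3)] $\sum_{i,x}\pi_i(x)b_i(x)\le n^{3/2}$.
\end{enumerate}
The counts in (T1) and (T2) have means $(1/e+o(1))n$ and $(1/(2e)+o(1))n$. By Efron--Stein, they and their conditional expectations have variance $O(n)$. By Proposition~\ref{prop:bad}, the sum in (T3) has mean at most $2\delta n^2\le2n$. So $\tau$ is typical with probability $1-o(1)$.

Fix a typical $\tau$. From here on, probabilities are conditional on it. Define
\[
q_x=\prod_j(1-\pi_j(x)),\qquad\lambda_x=\sum_j\pi_j(x),\qquad\calY=\{y:q_y\ge10^{-4}\}.
\]
Since $q_x\le e^{-\lambda_x}$, every $y\in\calY$ has $\lambda_y\le10$. By (T1), $|\calY|\ge n/4+1$. Let $a_i(x)\le\pi_i(x)$ be the probability that $x$ is held by user $i$ and by at least one other user.

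\begin{lemma}\label{lm:sigma}
$\Sigma:=\sum_{i,x}a_i(x)\,\pi_i(\calY\setminus\{x\})=\Omega(m)$.
\end{lemma}
\begin{proof}
Call $(i,x)$ \emph{heavy} if $\pi_i(x)\ge0.01$ and \emph{light} otherwise. A heavy pair satisfies $\pi_i(\calY\setminus\{x\})\ge(n/4-b_i(x))/(100T)$. If the $a_i(x)$ sum to at least $n/20$ over heavy pairs, then (T3) gives
\[
\Sigma\ge\frac{n^2/80-n^{3/2}}{100T}=\Omega(nK).
\]

Suppose instead that they sum to less than $n/20$. Charge each element $x$ that has exactly two holders to the holder $i$ with the larger $\pi_i(x)$, breaking ties by index. Let $d_i(x)\le a_i(x)$ be the probability that $x$ is charged to $i$. By (T2), $\sum_{i,x}d_i(x)\ge n/6$. If $(i,x)$ is light and $x\notin\calY$, then
\[
d_i(x)\le\frac{\pi_i(x)\lambda_xq_x}{0.99^2}\le\frac{\pi_i(x)\,q_x\ln(1/q_x)}{0.99^2}\le\frac{\pi_i(x)}{1000}.
\]
Let $s_i$ be the sum of $a_i(x)$ over those $x\in\calY$ for which $(i,x)$ is light. It follows that $\sum_is_i\ge n/6-n/20-n/1000\ge n/10$. For a light pair, $\pi_i(\calY\setminus\{x\})\ge s_i-0.01$. By convexity, $\Sigma\ge\sum_is_i(s_i-0.01)\ge0.009\,n$.
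\end{proof}

\subsection{Pendant Edges}

Let $X'$ be an independent copy of $X$ given $\tau$. Form the multigraph on $[n]$ with edges $e_i=\{x_i,x_i'\}$, allowing loops. Call $e_i$ \emph{pendant} if one endpoint (its \emph{leaf}) lies in $\calY$ and in no other edge, while the other endpoint (its \emph{root}) lies in some other edge. Let $Z$ be the number of pendant edges.

\begin{lemma}\label{lm:pendant}
$\Ex Z=\Omega(m)$ and $\Var Z\le110\,\Ex Z$.
\end{lemma}
\begin{proof}
Fix $i$, $x$ and $y\in\calY\setminus\{x\}$. All edges other than $e_i$ avoid $y$ with probability at least $q_y^2\ge10^{-8}$. Conditioning on this keeps the inputs independent and can only increase each probability $\Pr[x_j=x]$. So with probability at least $10^{-8}a_i(x)\pi_i(y)$, we have $(x_i,x_i')=(x,y)$ and $e_i$ is pendant. Hence $\Ex Z\ge10^{-8}\,\Sigma=\Omega(m)$ by Lemma~\ref{lm:sigma}.

Resampling $e_j$ can make a pendant edge $e_i$ non-pendant in only three ways: $j=i$; or $e_j$ was the only other edge at the root of $e_i$; or the new $e_j$ contains the leaf of $e_i$. For a fixed $j$, this affects at most $1+2+2=5$ indices $i$. For a fixed pendant edge with leaf $y$, the expected number of such $j$ is at most $1+1+2\lambda_y\le22$. Efron--Stein gives $\Var Z\le5\cdot22\,\Ex Z$.
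\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb3}]
By Lemma~\ref{lm:pendant}, $Z\ge\Ex Z/2$ with probability at least $0.9$. Condition on edges $e_1,\dots,e_n$ for which this holds. Each $x_i$ is now an independent uniformly random endpoint of $e_i$.

At each root, designate one incident edge as its \emph{anchor}, choosing a non-pendant edge if there is one. If there is none, the root has at least two pendant edges. So at least $Z/2$ pendant edges are not anchors. Call such an edge \emph{active} if the anchor $e_j$ of its root $x$ has $x_j=x$. Each is active with probability at least $1/2$. Hence, with probability at least $1/3$, a quarter or more of them are active, and then their number $k$ is at least $\Ex Z/16$.

Reveal $x_j$ for the anchors, and then for all other edges that are not active. The root of each active edge is already held by someone, and no other user can hold its leaf. So $F(X)$ is a constant plus a sum of $k$ independent fair bits, and it takes any one value with probability at most $1/\sqrt k$. The output is determined by $\tau$. For $k\ge16$, it is therefore within $\sqrt k/8$ of $F(X)$ with probability at most $1/2$.

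Altogether, the protocol is off by $\Omega(\sqrt m)$ with probability at least $(1-o(1))\cdot0.9\cdot\frac13\cdot\frac12>0.01$.
\end{proof}

\section{Non-Interactive Protocols for $\DE$}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Let $\eps\ge1$. There are non-interactive $(\eps,0)$-$\localDP$ protocols for $\DE_{n,n}$ with error
\begin{enumerate}
\item $\frac n2\big(1-\Omega(\Gamma^{1/4})\big)$, if $K\ge\ln^3n$;
\item $n\exp(-\Omega(\Gamma^{1/2}))$, if $K\ge\ln n$;
\item $10\sqrt n\,e^{5K}$, for every $K$;
\item $160\sqrt{nK}$, if $K\le1$.
\end{enumerate}
\end{theorem}

In this section, $c_x$ denotes the multiplicity of $x$ in the dataset.

\subsection{The Randomizer}

Items 1--3 use unary encoding~\cite{EPK14,WBLJ17}. Let $\chi\colon[n]\to[B]$ be a map that does not depend on the data, and put
\[
p=\frac35,\qquad q=\frac3{2e^\eps+3}.
\]
Note that $q\le0.36$ and $nq\le1.5K$. A user holding $x$ sends $B$ independent bits. Bit $\chi(x)$ has mean $p$, and the others have mean $q$. This is $(\eps,0)$-DP because $\frac pq\cdot\frac{1-q}{1-p}=e^\eps$.

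Let $N_b$ be the sum of the users' $b$th bits, and let $y_b=\sum_{x:\chi(x)=b}c_x$. Given $\chi$, the $N_b$ are independent, and for complex $|\zeta|\le1$,
\begin{equation}\label{eq:pgf}
\Ex[\zeta^{N_b}\mid\chi]=(1-q+q\zeta)^n\,z^{y_b},\qquad\text{where } z=z(\zeta):=\frac{1-p+p\zeta}{1-q+q\zeta}.
\end{equation}
On the unit circle, $|1-r+r\zeta|^2=1-r(1-r)|1-\zeta|^2$ for real $r$. Since $p(1-p)\ge q(1-q)$, we have $|z|\le1$ on the circle, and hence on the disk. Also $z(-2/3)=0$. Finally, $1-z=(p-q)(1-\zeta)/(1-q+q\zeta)$, so
\begin{equation}\label{eq:z}
|1-\zeta|/5\le|1-z|\le|1-\zeta|\qquad\text{and}\qquad1-z=(p-q)(1-\zeta)+O(|1-\zeta|^2).
\end{equation}

\subsection{Private-Coin Protocols for Small $K$}

The estimators here are variants of the parity-based estimator in~\cite{CGKM21}.

\begin{proof}[Proof of Theorem~\ref{thm:ub}, Item 3]
Take $B=n$ and let $\chi$ be the identity. By~\eqref{eq:pgf}, the quantity $(1-5q/3)^{-n}\sum_b(-2/3)^{N_b}$ is an unbiased estimate of $n-F(X)$. The terms of the sum are independent and bounded by $1$ in absolute value, and $(1-5q/3)^{-n}\le e^{5K}$. Apply Chebyshev's inequality.
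\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}, Item 4]
Here we use $n$-ary randomized response. A user reports her own element with probability $p'=e^\eps/(e^\eps+n-1)\ge1-K$, and each other element with probability $p'e^{-\eps}$. Let $N_x$ count the reports of $x$, and put $\zeta=-(1-p')/p'\in[-1,0]$. Then $\Ex[\zeta^{N_x}]$ equals $(1-e^{-\eps})^n\ge1/4$ if $c_x=0$, and equals $0$ otherwise.

Resampling one report changes $\sum_x\zeta^{N_x}$ with probability at most $2K$, and by at most $4$. By Efron--Stein, this sum has variance at most $16nK$. So $(1-e^{-\eps})^{-n}\sum_x\zeta^{N_x}$ is an unbiased estimate of $n-F(X)$ with standard deviation at most $16\sqrt{nK}$. Apply Chebyshev's inequality.
\end{proof}

\subsection{A Public-Coin Protocol for Large $K$}

Let $K\ge\ln n$ and $\rho=\frac1{20}\sqrt{\ln n/K}$. Then $n^{-1/2}\le\rho\le1/20$ and $\rho\ln n=\Gamma^{1/2}/20$. The protocol has a parameter $\gamma\in[\sqrt\rho,1]$. We set
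\[
B=\big\lceil n\rho\cdot\max\{\gamma,n^{-1/5}\}\big\rceil\in[n^{3/10},\,2n\rho],
\]
and use the public coins to draw $\chi$ uniformly among all maps $[n]\to[B]$.

For a dataset $X$, let $x$ range over the elements that occur in $X$. Define the following functions of $\zeta$:
\[
u_x=1-z^{c_x},\qquad H_X=\sum_xu_x,\qquad\psi_X=\prod_x\Big(1-\frac{u_x}B\Big),\qquad\Phi_X=\sum_{k\ge0}\phi_k(X)\,z^k,
\]
where $\phi_k(X)=|\{x:c_x>k\}|/n$. The $\phi_k(X)$ are nonnegative and nonincreasing, and they sum to $1$. Therefore, on the closed unit disk,
\begin{equation}\label{eq:Phi}
|\Phi_X|\le1,\qquad H_X=n(1-z)\Phi_X,\qquad\Phi_X(-2/3)=\phi_0(X)=F(X)/n .
\end{equation}
Since $|1-u_x|\le1$, we have $|u_x|^2\le2\Re u_x$. Let $\log\psi_X$ be the sum of the principal logarithms of the factors of $\psi_X$. Then
\begin{equation}\label{eq:log}
\Big|\log\psi_X+\frac{H_X}B\Big|\le\sum_x\frac{|u_x|^2}{B^2}\le\frac{2\Re H_X}{B^2}.
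\end{equation}

\highlight{The Analyzer.} Form the polynomial $S(\zeta)=\frac1B\sum_b\zeta^{N_b}$. Call a dataset $X\in[n]^n$ \emph{consistent} if, at every point of the unit circle,
\[
\big|S-(1-q+q\zeta)^n\psi_X\big|\le\Delta_X:=\frac{\ln n}B\sqrt{B+\Re H_X}.
\]
Output the average of the largest and smallest values of $F$ over consistent datasets, or $0$ if there are none.

\begin{lemma}\label{lm:consistent}
The true dataset is consistent with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Fix $\zeta$ on the circle. Averaging~\eqref{eq:pgf} over $\chi$ gives $\Ex S=(1-q+q\zeta)^n\psi_X$. Given $\chi$, the value $S$ is an average of $B$ independent numbers of modulus $1$. Changing one value $\chi(x)$ changes $\Ex[S\mid\chi]$ by at most $2|u_x|/B$, and $\sum_x|u_x|^2\le2\Re H_X$. Apply Hoeffding's inequality to $S-\Ex[S\mid\chi]$ and McDiarmid's inequality to $\Ex[S\mid\chi]$, treating real and imaginary parts separately. This gives $|S-\Ex S|\le\Delta_X/2$ except with probability $e^{-\Omega(\ln^2n)}$.

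Take a union bound over $n^2$ equally spaced points. The functions $S$, $\Ex S$ and $\Delta_X$ are $O(n\ln n)$-Lipschitz on the circle, and $\Delta_X\ge n^{-1/2}$. Hence $|S-\Ex S|\le\Delta_X$ on the whole circle.
\end{proof}

It remains to bound $|F(X)-F(X')|$ for two consistent datasets. We first compare them on the arc $I=\{e^{\mathrm it}:\rho/2\le t\le\rho\}$.

\begin{lemma}\label{lm:arc}
If $X$ and $X'$ are consistent and $F(X)\ge(1-\gamma)n$, then $|\Phi_X-\Phi_{X'}|\le\gamma n^{-1/20}$ on $I$.
\end{lemma}
\begin{proof}
Let $\zeta=e^{\mathrm it}$ with $0\le t\le\rho$. We have $|1-q+q\zeta|^n\ge(1-q\rho^2)^{n/2}\ge e^{-nq\rho^2}\ge n^{-0.01}$. Consistency therefore gives
\begin{equation}\label{eq:psi}
|\psi_X-\psi_{X'}|\le n^{0.01}(\Delta_X+\Delta_{X'}).
\end{equation}
By~\eqref{eq:z}, $\Re(1-z)=O(\rho^2)$ and $|z-z^{c_x}|\le(c_x-1)\rho$. Since $\sum_x(c_x-1)\le\gamma n$ and $\rho\le\gamma$,
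\[
\Re H_X\le O(n\rho^2)+\gamma n\rho=O(B).
\]
By~\eqref{eq:log}, this implies $|\psi_X|=\Omega(1)$.

We now use~\eqref{eq:psi} twice. By~\eqref{eq:z} and~\eqref{eq:Phi}, both $|H_X|$ and $|H_{X'}|$ are at most $n\rho$. So $\Delta_X,\Delta_{X'}\le\sqrt{3n\rho}\,(\ln n)/B\le2n^{-1/20}\ln n$, and the right side of~\eqref{eq:psi} is $o(1)$. Hence $|\psi_{X'}|=\Omega(1)$, and~\eqref{eq:log} forces $\Re H_{X'}=O(B)$ as well. With this better bound,~\eqref{eq:psi} gives
\[
|\psi_{X'}/\psi_X-1|=O\big(n^{0.02}/\sqrt B\big)=o(1).
\]
The function $\log\psi_{X'}-\log\psi_X$ is continuous in $t\in[0,\rho]$ and vanishes at $t=0$. It must therefore be the principal logarithm of $\psi_{X'}/\psi_X$, and so it is $O(n^{0.02}/\sqrt B)$. By~\eqref{eq:log}, $|H_X-H_{X'}|=O(n^{0.02}\sqrt B)$.

On $I$ we have $|1-z|\ge\rho/20$, so $|\Phi_X-\Phi_{X'}|=O(n^{0.02}\sqrt B/(n\rho))$. Finally, $\gamma n\rho\ge n\rho^{3/2}\ge n^{1/4}$ and $\gamma^2n\rho\ge n\rho^2\ge1$. Thus
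\[
\Big(\frac{\sqrt B}{\gamma n\rho}\Big)^2\le\frac{2\max\{\gamma,n^{-1/5}\}}{\gamma^2n\rho}\le2n^{-1/5},
\]
which gives $|\Phi_X-\Phi_{X'}|=O(\gamma n^{-0.08})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}, Item 2]
Take $\gamma=1$. Let $X,X'$ be consistent and put $\Psi=\Phi_X-\Phi_{X'}$. Then $|\Psi|\le2$ on the circle, and $|\Psi|\le n^{-1/20}$ on $I$ by Lemma~\ref{lm:arc}. Also $\varpi_{-2/3}(I)\ge\rho/(20\pi)$. By~\eqref{eq:poisson} and~\eqref{eq:Phi},
\[
|F(X)-F(X')|=n|\Psi(-2/3)|\le2n\exp\Big(-\frac{\rho\ln n}{400\pi}\Big).
\]
By Lemma~\ref{lm:consistent}, the error of the protocol is at most half of this.
\end{proof}

For small $\Gamma$ this argument gives nothing. There we use the additional fact that $1-\Phi_{X'}$ has nonnegative real part.

\begin{proof}[Proof of Theorem~\ref{thm:ub}, Item 1]
Take $\gamma=10^{-3}\sqrt{\rho\ln n}=\Theta(\Gamma^{1/4})$ and $s=320\gamma^2$. For large $n$, we have $\sqrt\rho\le\gamma\le10^{-3}$ and $s\ge\rho$. We show that consistent datasets always satisfy $F(X)-F(X')<(1-\gamma)n$. By Lemma~\ref{lm:consistent}, the error is then at most $(1-\gamma)n/2$.

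Suppose otherwise, so that $F(X)\ge(1-\gamma)n$ and $F(X')\le\gamma n$. Put
\[
\Psi=\Phi_X-\Phi_{X'},\qquad g=1-\Phi_{X'},\qquad a=1-s,\qquad A=g(a).
\]
Since $\phi_0(X)\ge1-\gamma$, we have $|\Psi-g|=|1-\Phi_X|\le2\gamma$ on the closed disk. Every $\phi_k(X')$ is at most $\gamma$, so those with $k\ge1/(4\gamma)$ sum to at least $1/2$. By~\eqref{eq:z}, $0\le z(a)\le1-s/5$. Hence
\[
A=\sum_k\phi_k(X')\big(1-z(a)^k\big)\ge\tfrac12\big(1-e^{-16\gamma}\big)\ge4\gamma .
\]
It follows that $|\Psi(a)|\ge A/2$, and that on the whole circle
\[
\ln(|\Psi|/A)\le\ln(1+|g|/A)\le\sqrt{|g|/A}.
\]
On $I$, Lemma~\ref{lm:arc} gives the stronger bound $\ln(|\Psi|/A)\le-(\ln n)/20$.

We have $\Re g\ge0$ on the closed disk, and $\Re g>0$ inside it by the minimum principle. The principal root $\sqrt g$ is therefore analytic inside, continuous on the closure, and satisfies $|\sqrt g|\le\sqrt2\,\Re\sqrt g$. By~\eqref{eq:poisson}, $\int\sqrt{|g|/A}\,d\varpi_a\le\sqrt2$. Moreover,
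\[
\varpi_a(I)\ge\frac{s}{(s+\rho)^2}\cdot\frac{\rho}{4\pi}\ge\frac\rho{16\pi s}.
\]
Applying~\eqref{eq:poisson} to $\Psi/A$, we obtain
\[
-\ln2\le\sqrt2-\frac{\rho\ln n}{320\pi s}=\sqrt2-\frac{10^6}{320^2\,\pi}<-1,
\]
a contradiction.
\end{proof}

\section{Putting the Bounds Together}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorem~\ref{thm:ub}. For the lower bounds, note that $\sigma=\Theta(\Gamma^{1/4})$ in Theorem~\ref{thm:lb1}, and that $s=1$ there.

Let $K\ge\ln^3n$. Then $\Lambda\ge L$ and $\sigma=O(1)$. Since $K\le n$, we have $\sqrt{n\Lambda}/(\sigma n)=\Lambda/(L\sqrt n)\le L^{-1/2}$. Theorem~\ref{thm:lb1} thus gives error at least $\frac n2(1-4\sigma)$ if $\sigma\le1/8$, and $\Omega(n)$ otherwise. In both cases the error is at least $\frac n2e^{-O(\sigma)}$.

Let $C_1\ln n\le K\le\ln^3n$, where $C_1$ is a large constant. Then $\Lambda\ge L$, $C_0(1+\sigma^2)\le\frac14\ln n$, and $\sqrt{n\Lambda}=O(\sqrt n\ln n)$. So Theorem~\ref{thm:lb1} gives error at least $ne^{-O(\sqrt\Gamma)}$. If $\ln n\le K\le C_1\ln n$, then $\sqrt\Gamma=\Theta(\ln n)$, and the $\Omega(\sqrt n)$ bound of Theorem~\ref{thm:lb3} already has this form.

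Finally, Theorem~\ref{thm:lb2} covers $K_0\le K\le\ln n$, and Theorem~\ref{thm:lb3} covers $K\le K_0$. The latter applies because $nK\ge e^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
If $\Gamma+n\delta$ is bounded along a subsequence, then along it $\Lambda\ge L$, $\sigma=O(1)$ and $s=\Omega(1)$ in Theorem~\ref{thm:lb1}. So the error is $\Omega(n)$ along that subsequence.

For the converse, we use two protocols. When $\Gamma\ge1$, Item~2 of Theorem~\ref{thm:ub}, applied with a smaller $\eps$ if necessary, gives error $n\exp(-\Omega(\min\{\sqrt\Gamma,\ln n\}))$.

When $\delta>0$, let the public coins mark each element of $[n]$ independently with probability $\delta/2$. A user reveals her element if it is marked, and sends $\bot$ otherwise. The transcripts on two neighboring datasets agree unless one of the two differing elements is marked, so this protocol is $(0,\delta)$-$\localDP$. The number of distinct revealed elements, multiplied by $2/\delta$, has mean $F(X)$ and variance at most $2n/\delta$. The error is therefore at most $15n/\sqrt{n\delta}$.

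If $\Gamma+n\delta\to\infty$, the better of these two protocols has error $o(n)$.
\end{proof}

\appendix

\section{Construction of the Moment-Matching Distributions}\label{app:pairs}

Here we prove Lemma~\ref{lm:pairs}. Recall that $\Lambda\ge L\ge1$ and $\sigma^2=L^2/\Lambda$. Item~1 follows a classical approach to functions with nonnegative Chebyshev coefficients (cf.~\cite{NR76}).

\begin{proof}[Proof of Lemma~\ref{lm:pairs}, Item 1]
In both cases $\phi(\theta)=\Ex[e^{-\xi\theta}]$ for a random $\xi\in[0,1]$ with $\Pr[\xi\ge1/2]\ge1/2$. Let $(W_t)$ be an independent continuous-time simple random walk on $\mathbb Z$ with jump rate $1$, so that $\Ex[e^{\mathrm i\varphi W_t}]=e^{-t(1-\cos\varphi)}$. With $W=W_{\xi\Lambda/2}$ and $\theta(\varphi)=\frac\Lambda2(1-\cos\varphi)$, we have
\[
\phi(\theta(\varphi))=\Ex[e^{\mathrm i\varphi W}].
\]

The Fej\'er kernel $\mathcal F_k$ is the probability measure on the circle with Fourier coefficients $[1-|j|/k]_+$. Let $\nu$ be the point mass at $\varphi=0$, minus $2\mathcal F_{2L}$, plus $\mathcal F_L$. Its total variation norm is at most $4$. Its Fourier coefficients are nonnegative, vanish for $|j|\le L$, and equal $1$ for $|j|\ge2L$.

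The image of $\nu$ under $\varphi\mapsto\theta(\varphi)$ therefore annihilates all polynomials of degree at most $L$, and it integrates $\phi$ to at least $\Pr[W\ge2L]$. Its positive and negative parts have equal mass, which is at most $2$. Normalizing them gives $L$-matched $\alpha,\beta$ with
\[
\int\phi\,d(\alpha-\beta)\ge\tfrac12\Pr[W\ge2L].
\]

There is a constant $c_0>0$ such that $\Pr[W_t\ge4\sqrt t]\ge c_0$ for all $t\ge1/4$. For $t$ above some constant $t_0$, this follows from the central limit theorem. For $1/4\le t\le t_0$, consider the event that the walk makes exactly $\lceil4\sqrt{t_0}\rceil$ jumps, all upward.

Condition on a value $\xi\ge1/2$, and split the time interval $[0,\xi\Lambda/2]$ into $k=\lceil\sigma^2\rceil\le L$ equal pieces. Each has length $t\ge\Lambda/(4k)\ge1/4$. With probability at least $c_0^k$, the walk gains at least $4\sqrt t$ in every piece, and then $W\ge4k\sqrt t\ge2\sqrt{k\Lambda}\ge2L$. Hence $\int\phi\,d(\alpha-\beta)\ge c_0^{1+\sigma^2}/4$.
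\end{proof}

For Item~2 we use two standard facts. The first is duality (see~\cite{WY16}): if $E$ is the error of best uniform approximation of a continuous $\phi$ on $[0,\Lambda]$ by polynomials of degree at most $L$, then some $L$-matched $\alpha,\beta$ on $[0,\Lambda]$ have $\int\phi\,d(\alpha-\beta)=2E$. The second is Markov's inequality (see~\cite{DL93}): a polynomial $Q$ of degree at most $L$ satisfies $\max|Q'|\le(2L^2/\Lambda)\max|Q|$ on $[0,\Lambda]$.

\begin{proof}[Proof of Lemma~\ref{lm:pairs}, Item 2]
Let $Q$ be a best approximation to $h$, with error $E$. Since $0\le h\le1$, we have $E\le1/2$, and so $|Q-1/2|\le1$ on $[0,\Lambda]$. Markov's inequality gives $|Q'|\le2\sigma^2$. The point $1/\sigma$ lies in $[0,\Lambda]$, and $h(1/\sigma)\le\sigma$. Therefore
\[
1-\sigma\le h(0)-h(1/\sigma)\le2E+2\sigma,
\]
that is, $2E\ge1-3\sigma$. Duality completes the proof.
\end{proof}

\end{document}
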